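# A Short Proof of Consistency for Complier Weighting Estimators in Clustered RCTs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schochet (2022) proposed inverse probability weighting (IPW) estimators of complier average causal effects for clustered trials in which the intervention changes who receives services. This article proves the consistency of all these estimators from one three-term identity. Each weight is the indicator of the target population, with the unobserved service status replaced by its fitted probability. The replacement creates two errors. One has mean zero by ignorability. The other vanishes by dominated convergence, because the probability is fitted in one research group and used in the other. The proof needs no calculations within principal strata, no division by propensity scores, and no M-estimation theory. For the estimators without regression adjustment, first moments suffice.

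## 1. Introduction

In a randomized controlled trial (RCT) of an improved service, the improvement can alter who is served. If some schools are randomized to a better tutoring program, the students tutored there may differ from those tutored in the control schools. A comparison of the two sets of recipients then mixes the effect of the program with a change of population.

Schochet [1] addresses this problem with three complier average causal effect (CACE) estimands. They refer to persons who would be served under treatment, under at least one condition, and under both conditions. The main theorem of [1] is that IPW estimators of these effects are consistent as the number of clusters grows. It is stated as Results 1–3 in Appendix A of that article. The main text of [1] extends it to the always-taker, regression-adjusted, and ratio estimators.

This article gives a single proof of all these statements. We compare each weighted sum with the sum that one would compute if membership in the target population were visible, and show that the difference vanishes. The hypotheses are those of [1], with the regularity conditions made explicit. We do not revisit the limiting normal distribution, which [1] takes from general estimating equation theory.

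Section 2 reviews earlier proofs. Sections 3 and 4 set out the framework and estimands, and Section 5 gives the estimators and the identity behind the proof. Section 6 uses an example to clarify one assumption, and Section 7 concludes. The formal statement and its proof are in Appendix A. Appendix B treats the logit fits.

## 2. Related Literature

The estimands are principal effects in the sense of Frangakis and Rubin [2], and the estimators belong to the family of principal score methods [3-6]. Ding and Lu [4] give weighting identities under monotonicity for non-clustered trials, and apply them to functions of covariates as well as outcomes. Ding [7, Section 26.5] proves the one-sided case by iterated expectations. That population identity is essentially the one needed for the first estimand, and our mean-zero step is the same familiar calculation. The idea that one set of weights recovers every moment of a complier population appears in Abadie [8].

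The always-taker weights are those of Hayden et al. [9] for truncation by death. Isenberg et al. [10] extend them to clustered trials with noninformative cluster sizes. They first prove an identification formula. They then obtain consistency from stacked estimating equations, under the regularity conditions of M-estimation.

The proof in [1] is the only one we know that covers persons served under either condition. It consists of three separate calculations. Each expresses a limit through stratum shares and means, after multiplying and dividing by a propensity score. These calculations are presented as sketches, and they pass from fitted to true propensity scores without bounding the error.

Our proof simplifies both parts of these arguments. One identity, equation (5) below, replaces the calculations for separate estimands, research groups, and strata. One application of dominated convergence replaces the stacked estimating equations. The second step is the standard sample-splitting argument [11,12]. Our observation is that these estimators already have the required split, because each research group supplies the fitted model for the other. Appendix B uses a standard concavity argument (see [13]).

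## 3. Notation and Potential Outcomes Framework

There are $m$ clusters. Of these, $m^1$ are assigned to treatment ($T_j=1$) and $m^0$ to control ($T_j=0$), with $m^1/m\to p\in(0,1)$. Cluster $j$ contributes $n_j\ge1$ persons to the intention-to-treat (ITT) sample. Person $i$ has a row vector of baseline covariates $X_{ij}$, potential service indicators $R_{ij}(t)\in\{0,1\}$, and potential outcomes $Y_{ij}(t)$, for $t\in\{1,0\}$. We keep the assumption labels of [1].

***(A1): Stable unit treatment values.*** The observed service status and outcome are $r_{ij}=R_{ij}(T_j)$ and $y_{ij}=Y_{ij}(T_j)$.

***(A2): Complete randomization.*** The treated clusters form a random subset of size $m^1$, drawn independently of all cluster sizes, covariates, and potential variables.

***(A3): No recruitment bias.*** Assignment does not change who is in the ITT sample.

The superpopulation and moment conditions are left implicit in [1]. We use the usual model, in which the cluster records (size, covariates, and potential variables) are independent and identically distributed (iid), with $\nu=\mathbb E[n_j]<\infty$. Dependence within a cluster is unrestricted. A remark in Appendix A covers other sampling schemes.

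The symbol $\mathbb E$ denotes expectation over repeated trials. For a function $f$ of one person's variables, define

$$
E[f]=\frac1\nu\,\mathbb E\Big[\sum_{i=1}^{n_j}f_{ij}\Big],
\qquad
A_t[f]=\frac1{m^t\nu}\sum_{j:T_j=t}\ \sum_{i=1}^{n_j}f_{ij}. \tag{1}
$$

Thus $E$ is expectation in the ITT population with persons weighted equally, as in [1]. Unsubscripted variables such as $X$, $R(t)$, and $Y(t)$ refer to this population, and we assume $E|Y(t)|<\infty$. The quantity $A_t$ is the corresponding sample average in research group $t$. The constant $\nu$ cancels from every estimator.

By (A2) and (A3), the two research groups are independent iid samples of clusters. Applying the weak law of large numbers to cluster totals, we have, for every integrable $f$,

$$
\mathbb E\,A_t[f]=E[f]
\qquad\text{and}\qquad
A_t[f]\xrightarrow{p}E[f]. \tag{2}
$$

## 4. Estimands

A target population is described by an indicator $G$ that is a function of $(R(1),R(0))$. Its share and average treatment effect are

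$$
\pi_G=E[G],\qquad \tau_G=E[Y(1)-Y(0)\mid G=1]. \tag{3}
$$

The three estimands of [1] correspond to the following choices.

- CACE-T, for persons served under treatment: $G=R(1)$.
- CACE-TC, for persons served under at least one condition: $G=R(1)+R(0)-R(1)R(0)$.
- The always-taker effect: $G=R(1)R(0)$.

We mark these cases by the subscripts $T$, $TC$, and $11$. The choice $G=1$ gives $\tau_{ITT}$. In general, $\pi_{rr'}$ and $\tau_{rr'}$ refer to the stratum $R(1)=r,\ R(0)=r'$.

## 5. IPW Estimators

Let $e^s(X)=E[R(s)\mid X]$ be the propensity score for service receipt under condition $s$. The ignorability assumptions of [1] also condition on the treatment assignment. This conditioning has no effect under (A2), so we omit it.

***(A4a): Ignorability.*** $Y(t)\perp\!\!\!\perp R(s)\mid X$ for all $s,t$.

***(A4b): Ignorability with no interactions.*** (i) $Y(t)\perp\!\!\!\perp R(s)\mid R(1-s),X$ for all $s,t$, and (ii) $R(1)\perp\!\!\!\perp R(0)\mid X$.

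Part (i) is equation (9) of [1]. Part (ii) is stated there in words when (A4b) is introduced, and it is invoked as (A4b) in the proofs of Results 2 and 3. Section 6 shows that it cannot be left out.

***(A5): Nonempty target.*** $\pi_G>0$.

This is weaker than the condition $0<e^1(X),e^0(X)<1$ in [1]. Indeed, $\pi_{TC}\ge\pi_T=E[e^1(X)]$, and $\pi_{11}=E[e^1(X)e^0(X)]$ under (A4b).

***(A6): Consistent propensity scores.*** For each $s$, the fitted function $\hat e^s$ is computed measurably from research group $s$, takes values in $[0,1]$, and satisfies $\hat e^s(x)\xrightarrow{p}e^s(x)$ for almost every covariate value $x$.

In [1], $\hat e^s$ comes from a correctly specified logit model fitted to group $s$, and its consistency is taken as known. Appendix B proves that these fits satisfy (A6).

### 5.1. One Rule for All the Weights

Consider a person in research group $t$, and write $s=1-t$. We see $R(t)$ but not $R(s)$. The weight $\hat w$ is obtained by *substituting $\hat e^s(X)$ for $R(s)$ in the formula for $G$*. Table 1 lists the results, which are exactly the weights of [1].

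**Table 1. Target indicators, weights, and slopes in research group $t$, with $s=1-t$**

| Estimand | $G$ | Weight $\hat w$ | Slope $b$ | Ignorability |
|---|---|---|---|---|
| $\tau_T$, $t=1$ | $R(t)$ | $R(t)$ | $0$ | None |
| $\tau_T$, $t=0$ | $R(s)$ | $\hat e^s(X)$ | $1$ | (A4a) |
| $\tau_{TC}$ | $R(t)+(1-R(t))R(s)$ | $R(t)+(1-R(t))\hat e^s(X)$ | $1-R(t)$ | (A4b) |
| $\tau_{11}$ | $R(t)R(s)$ | $R(t)\hat e^s(X)$ | $R(t)$ | (A4b) |
| $\tau_{ITT}$ | $1$ | $1$ | $0$ | None |

Here $b\in\{0,1\}$ is the coefficient of $R(s)$ in $G$. In every row,

$$
\hat w=G+b\,\{\hat e^s(X)-R(s)\}. \tag{4}
$$

Multiplying by any variable $Z$, and adding and subtracting the true score, gives

$$
\hat wZ\;=\;GZ\;+\;bZ\,\{e^s(X)-R(s)\}\;+\;bZ\,\{\hat e^s(X)-e^s(X)\}. \tag{5}
$$

The proof consists of averaging this identity.

### 5.2. Estimators of the Shares and Effects

The share estimators and the differences-in-means estimator are

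$$
\hat\pi_G^t=\frac{A_t[\hat w]}{A_t[1]},
\qquad
\hat\tau_G=\frac{A_1[\hat wy]}{A_1[\hat w]}-\frac{A_0[\hat wy]}{A_0[\hat w]}. \tag{6}
$$

These include equations (10), (14), and (16) of [1]. The weighted least squares (WLS) estimator $\hat\tau_G^{WLS}$ is the coefficient on $T_j$ in the regression of $y_{ij}$ on $(1,T_j,X_{ij})$ with weights $\hat w_{ij}$. A subvector of the covariates may be used in this regression without changing the proof.

Finally, [1] considers ratio estimators related to instrumental variables [14]. They divide an ITT estimate by $\hat\pi^t_{TC}$ or by $\hat\pi_T^1$.

Appendix A (Result 1) shows that all these estimators are consistent. An estimator may be given any value when it is undefined, since the proof shows that this event has probability tending to zero.

## 6. An Example on the Role of (A4b)

Without any ignorability assumption, the proof of Result 1 still shows that $A_t[\hat wZ]$ converges to the expectation of the first two terms on the right of (5). Taking $Z=1$ and $b=1-R(t)$ gives

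$$
\hat\pi_{TC}^t\xrightarrow{p}\pi_{TC}+E\big[\operatorname{Cov}(R(1),R(0)\mid X)\big]. \tag{7}
$$

Part (i) of (A4b) does not restrict this covariance.

For example, let $n_j=1$ and let $X$ be 0 or 1 with equal probability. Give the strata $(11,10,01,00)$ the probabilities $(\frac14,\frac14,\frac14,\frac14)$ when $X=0$ and $(\frac18,\frac38,\frac38,\frac18)$ when $X=1$. Set $Y(0)=\varepsilon$ and $Y(1)=\varepsilon+3X-1$, where $\varepsilon$ is an independent standard normal variable. Then $e^1=e^0=\frac12$, so the logit models are correct, and both (A4a) and part (i) of (A4b) hold. Direct calculation gives

$$
\tau_{00}=\tau_{11}=0,\qquad \tau_{ITT}=\tfrac12,\qquad \pi_{TC}=\tfrac{13}{16},\qquad \tau_{TC}=\tfrac8{13}.
$$

However, (7) gives $\hat\pi_{TC}^t\xrightarrow{p}\frac34$. Moreover, the limiting weights depend only on $R(t)$, which is independent of $Y(t)$ here. Hence $\hat\tau_{TC}$ and $\hat\tau_{11}$ both converge to $\tau_{ITT}=\frac12$. All three estimators are inconsistent, so (A4b) must be read as including the verbal condition (ii).

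## 7. Conclusions

The estimators of [1] are consistent for one reason: each weight differs from the target indicator by a multiple of a propensity score residual and a vanishing estimation error. As a result, the weighted sample in each research group reproduces the moments of the target population.

The proof requires no overlap condition beyond a nonempty target, and it allows any pointwise consistent method of fitting the scores within research groups. It gives no convergence rate. Standard errors still require the further conditions of the estimating equation approach in [1].

## References

1. Schochet PZ. Estimating complier average causal effects for clustered RCTs when the treatment affects the service population. arXiv:2205.02143. May 2022. Equation and result numbers refer to this version.
2. Frangakis CE, Rubin DB. Principal stratification in causal inference. *Biometrics*. 2002; 58, 21–29.
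3. Jo B, Stuart EA. On the use of propensity scores in principal causal effect estimation. *Statistics in Medicine*. 2009; 28, 2857–2875.
4. Ding P, Lu J. Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society, Series B*. 2017; 79, 757–777.
5. Feller A, Mealli F, Miratrix L. Principal score methods: Assumptions and extensions. arXiv:1606.02682. 2016.
6. Jiang Z, Yang S, Ding P. Multiply robust estimation of causal effects under principal ignorability. *Journal of the Royal Statistical Society, Series B*. 2022; 84, 1423–1445.
7. Ding P. *A First Course in Causal Inference*. arXiv:2305.18793. 2023.
8. Abadie A. Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics*. 2003; 113, 231–263.
9. Hayden D, Pauler DK, Schoenfeld D. An estimator for treatment comparisons among survivors in randomized trials. *Biometrics*. 2005; 61, 305–310.
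10. Isenberg D, Harhay M, Mitra N, Li F. Weighting methods for truncation by death in cluster-randomized trials. arXiv:2404.10629. 2024.
11. Schick A. On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*. 1986; 14, 1139–1151.
12. Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*. 2018; 21, C1–C68.
13. Hjort NL, Pollard D. Asymptotics for minimisers of convex processes. Research report, 1993; arXiv:1107.3806.
14. Angrist JD, Imbens GW, Rubin DB. Identification of causal effects using instrumental variables. *Journal of the American Statistical Association*. 1996; 91, 444–455.

## Appendix A. Proof of Consistency

**Result 1.** In the framework of Section 3, let $G$ be any target in Table 1. Assume (A1)–(A3), (A5), (A6), and the ignorability condition listed for $G$. Then the following hold as $m\to\infty$.

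**(a)** $\hat\pi_G^t\xrightarrow{p}\pi_G$ for $t\in\{1,0\}$, and $\hat\tau_G\xrightarrow{p}\tau_G$.

**(b)** If $E\|X\|^2$ and $E\|XY(t)\|$ are finite for both $t$, and $\operatorname{Var}(X\mid G=1)$ is nonsingular, then $\hat\tau_G^{WLS}\xrightarrow{p}\tau_G$.

**(c)** If $E[(1-G)(Y(1)-Y(0))]=0$, then $\hat\tau_{ITT}/\hat\pi_G^t\xrightarrow{p}\tau_G$. Under the further conditions in (b), the same holds with $\hat\tau_{ITT}^{WLS}$ as the numerator.

Part (a) contains Results 1–3 of [1] and the always-taker case. The condition in (c) holds for CACE-TC when $\tau_{00}=0$, which [1] includes under (A1). It holds for CACE-T when also $\pi_{01}=0$. The ratio with denominator $\hat\pi_T^1$ involves only rows with $b=0$, so it needs neither ignorability nor (A6).

**Proof.** Fix $t$, put $s=1-t$, and let $Z$ be any integrable function of $(X,Y(t))$. We claim that

$$
A_t[\hat wZ]\xrightarrow{p}E[GZ]. \tag{A.1}
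$$

Apply $A_t$ to the three terms on the right of (5).

The average of the *first term* converges to $E[GZ]$ by (2).

The *second term* has mean zero, so its average converges to zero by (2). This is trivial in the rows with $b=0$. In the row with $b=1$, condition on $(X,Y(t))$ and use (A4a). In the remaining rows, condition on $(X,Y(t),R(t))$ and use parts (i) and (ii) of (A4b) in turn. In each case the conditioning fixes $bZ$ and leaves $R(s)$ with mean $e^s(X)$.

For the *third term*, note that $\hat e^s$ is independent of research group $t$. Apply the first part of (2) conditionally on group $s$, and then Tonelli's theorem, to obtain

$$
\mathbb E\,\big|A_t[bZ(\hat e^s-e^s)]\big|\le E\big[\,|Z|\,\delta_m(X)\big],
\qquad \delta_m(x)=\mathbb E\,|\hat e^s(x)-e^s(x)|. \tag{A.2}
$$

By (A6), $0\le\delta_m\le1$ and $\delta_m\to0$ almost everywhere. The bound tends to zero by dominated convergence, which proves (A.1).

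*(a)* Taking $Z=1$ gives $A_t[\hat w]\xrightarrow{p}\pi_G>0$. Since $A_t[1]\xrightarrow{p}1$, the share estimators are consistent. Dividing (A.1) by its $Z=1$ case gives

$$
\frac{A_t[\hat wZ]}{A_t[\hat w]}\xrightarrow{p}E[Z\mid G=1]. \tag{A.3}
$$

Take $Z=Y(t)$, which equals $y$ in group $t$, and subtract the two limits.

*(b)* Let $\bar X^t$, $C_{XX}^t$, and $C_{Xy}^t$ be the weighted means and covariances in group $t$. Let $q_t\in[0,1]$ be that group's share of the total weight, so $q_1+q_0=1$. The normal equations give

$$
\hat\tau_G^{WLS}=\hat\tau_G-(\bar X^1-\bar X^0)\hat\beta,
\qquad
\hat\beta=\Big(\sum_tq_tC_{XX}^t\Big)^{-1}\sum_tq_tC_{Xy}^t .
$$

By (A.3), both $C_{XX}^t$ converge to the nonsingular matrix $\operatorname{Var}(X\mid G=1)$, and both $C_{Xy}^t$ have finite limits. Hence $\hat\beta$ is bounded in probability. Also by (A.3), both $\bar X^t$ converge to $E[X\mid G=1]$, so the adjustment term vanishes.

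*(c)* By (a) or (b) with the target indicator equal to 1, the numerator converges to $\tau_{ITT}$. Part (b) applies because $\operatorname{Var}(X)$ is nonsingular whenever $\operatorname{Var}(X\mid G=1)$ is. The hypothesis says that $\tau_{ITT}=\pi_G\tau_G$, and the denominator converges to $\pi_G$. ∎

The next two remarks cover variants allowed in [1]. Neither is needed for Result 1.

*Mean independence.* Only variables $Z$ of the forms $h(X)$ and $h(X)Y(t)$ were used in (a)–(c). We may therefore weaken (A4a) to $E[Y(0)\mid X,R(1)]=E[Y(0)\mid X]$, and part (i) of (A4b) to $E[Y(t)\mid X,R(1),R(0)]=E[Y(t)\mid X,R(t)]$. In the expectation of the second term, first replace $Y(t)$ by this conditional mean. Then condition on $X$ or on $(X,R(t))$, respectively.

*Other sampling schemes.* Apart from the law of large numbers in (2), iid sampling was used only in (A.2). Suppose we know only that this law holds and that $A_t[|\hat e^s-e^s|]\xrightarrow{p}0$. For every $K>0$, the average of the third term is at most

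$$
K\,A_t\big[|\hat e^s-e^s|\big]+A_t\big[\,|Z|\,1\{|Z|>K\}\big]
$$

in absolute value. Letting $m\to\infty$ and then $K\to\infty$ proves (A.1) again. Result 2 verifies the required condition for logit fits using only the law of large numbers.

## Appendix B. The Logit Fits

Fix $s$, and let $V$ be the row vector of logit regressors for group $s$, a function of $X$ that includes the intercept. Write $\Lambda(z)=1/(1+\exp(-z))$.

**Result 2.** Suppose that $e^s(X)=\Lambda(V\alpha)$, that $E\|V\|<\infty$, and that no nonzero vector $d$ has $Vd=0$ almost surely. Then the logit estimate $\hat\alpha$ from group $s$ exists uniquely with probability tending to one, and $\hat\alpha\xrightarrow{p}\alpha$. The fit $\hat e^s=\Lambda(V\hat\alpha)$ satisfies (A6), and $A_t[|\hat e^s-e^s|]\xrightarrow{p}0$.

**Proof.** The estimate maximizes the concave function

$$
\ell(a)=A_s\big[R(s)Va-\log(1+\exp(Va))\big].
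$$

Its gradient at $\alpha$ is $U=A_s[V^\top(R(s)-e^s(X))]$, and $U\xrightarrow{p}0$ by (2). Its Hessian at $a$ is $-A_s[\Lambda'(Va)V^\top V]$.

The derivative $\Lambda'$ is positive, even, and decreasing on $[0,\infty)$. For $\|a-\alpha\|\le1$, therefore,

$$
\Lambda'(Va)\ge c(V):=\Lambda'\big((\|\alpha\|+1)\|V\|\big)>0 .
$$

The matrix $c(V)V^\top V$ is bounded, since $c(V)\le\exp(-\|V\|)$, and its expectation is positive definite. By (2), there is a $\lambda>0$ such that all eigenvalues of $A_s[c(V)V^\top V]$ exceed $2\lambda$ with probability tending to one. On this event the sample regressors have full rank, so $\ell$ is strictly concave. Taylor's theorem then gives

$$
\ell(\alpha+d)-\ell(\alpha)\le\|U\|\,\|d\|-\lambda\|d\|^2
\qquad\text{for all }\|d\|\le1. \tag{B.1}
$$

Fix $\eta\in(0,1]$. With probability tending to one, $\|U\|<\lambda\eta$, and the right side of (B.1) is negative on the sphere $\|d\|=\eta$. Then $\ell$ has a local maximum within distance $\eta$ of $\alpha$, which by strict concavity is its unique global maximum. Thus $\hat\alpha\xrightarrow{p}\alpha$.

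The remaining claims follow from $|\hat e^s(X)-e^s(X)|\le\|V\|\,\|\hat\alpha-\alpha\|$ and (2). ∎
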